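# A Randomized Regularized Newton Method for Monotone Variational Inequalities without the Hybrid Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid proximal methods follow each regularized Newton step by a projection or extragradient step, on which their convergence proofs depend. We show that this correction can be dropped if the regularization parameter is drawn at random. Let $F$ be monotone on $R^n$ with an $L$-Lipschitz Jacobian, and suppose that the variational inequality has a solution. Take the proximal parameter $t_k(H\|w^k\|)^{-1/2}$, where $w^k$ is the current residual, the $t_k$ are independent and uniform on $[1/2,1]$, and $H$ is at least a sufficiently large absolute multiple of $L$. Then, from every starting point, the uncorrected Newton iterates converge almost surely to a solution. The expected residual of the last iterate is $O(1/k)$, with no dependence on the dimension. Each iteration solves one affine subproblem, which is a linear system in the unconstrained case. No line search, paramonotonicity or boundedness assumption is used. With $t_k$ held fixed, the iteration can cycle however large $H/L$ is.

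**AMS subject classifications:** 90C33, 65K15, 49M15, 47H05

**Key words:** Global convergence; Monotone operators; Proximal point algorithms; Randomized algorithms; Regularized Newton method; Variational inequalities

## 1. Introduction

Let $\Omega\subset R^n$ be nonempty, closed and convex, and let $F:R^n\to R^n$. The problem VIP$(F,\Omega)$ asks for $x^*\in\Omega$ with

$$\langle F(x^*),x-x^*\rangle\ge 0,\qquad \forall x\in\Omega. \tag{1}$$

Equivalently, $0\in T(x^*)$, where $T=F+N_\Omega$ and $N_\Omega$ is the normal cone operator. We assume throughout that $F$ is monotone and differentiable on $R^n$, that

$$\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|,\qquad \forall x,y\in R^n, \tag{2}$$

and that the solution set $\Omega^*$ is nonempty.

The proximal point algorithm [13] obtains $x^{k+1}$ from $0\in c_kT(x)+x-x^k$. Solodov and Svaiter [14, 16] allowed approximate solutions $y^k$ with a fixed relative error,

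$$r^k\in c_kT(y^k)+y^k-x^k,\qquad \|r^k\|\le\sigma\|y^k-x^k\|. \tag{3}$$

One Newton step meets this criterion when $c_k$ is suitably small. For $\Omega=R^n$ the step is

$$y^k=x^k-\big(\nabla F(x^k)+c_k^{-1}I\big)^{-1}F(x^k). \tag{4}$$

Han [5] extended this approach to Bregman subproblems, and let $c_k$ be any number between $0.1$ and $1$ times $(L\|F(x^k)\|)^{-1/2}$.

Criterion (3) alone does not allow the choice $x^{k+1}=y^k$. For a planar rotation, the explicit step with small $c_k$ satisfies (3) and spirals outward. The methods of [5, 14–16] are therefore *hybrid*: $y^k$ only serves to define a projection or an extragradient step. This leaves open whether the correction is needed when $y^k$ is the Newton point.

For gradients of convex functions it is not needed, because the objective decreases [4, 10, 12]. A general monotone mapping has no objective function, and the known Newton-type methods add another mechanism:

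- Some use a line search on a merit function, together with compactness or strong monotonicity [6, 9, 17].
- Others use an extragradient or dual extrapolation step [1, 8, 11]. The method of Monteiro and Svaiter [11] has rate $O(1/k)$ for the best residual and $O(k^{-3/2})$ in the ergodic sense.
- Recent methods combine anchoring with extrapolation. They reach the optimal rate $k^{-5/2}$, in some versions up to logarithms [7, 19, 21], and faster rates under more smoothness [2].

We know of no global convergence theorem for the uncorrected iteration, with $c_k$ of order $\|F(x^k)\|^{-1/2}$, on merely monotone problems.

We prove such a theorem by using the freedom that Han leaves in the choice of $c_k$: we draw it at random from an interval of the same form. Let $w^k\in T(x^k)$ be the residual, so that $w^k=F(x^k)$ when $\Omega=R^n$. Put $c_k=t_k(H\|w^k\|)^{-1/2}$, with $t_k$ independent and uniform on $[1/2,1]$. If $H\ge C_0L$, then the Newton iterates converge almost surely to a solution, and

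$$E\sup_{i\ge k}\|w^i\|\le C\,\frac{\|w^0\|+H\operatorname{dist}(x^0,\Omega^*)^2}{k+1}. \tag{5}$$

Here $C_0$ and $C$ are absolute constants, which we do not compute. This is not the optimal rate among all second-order methods. It gives the last iterate of the uncorrected method, in expectation, the order that [11] gives the best iterate of the corrected one. For $\Omega\ne R^n$, our subproblem is an affine variational inequality, as in [11].

The proof rests on three observations.

First, where a monotone mapping is nearly non-dissipative along a segment, it is nearly affine there. This is an analogue of Zarantonello's inequality for nonexpansive maps [18], and it takes the place of paramonotonicity.

Second, this information holds only on average along the segment, whereas Newton's method reads the Jacobian at one point. A random $c_k$ makes that point typical. Random scaling serves a related purpose in nonsmooth optimization [20].

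Third, the resulting error bound has no small constant, so it cannot be absorbed directly. We gain the small factor by comparing the iterates with an auxiliary proximal sequence that is weakly pulled toward them. The device resembles nudging in data assimilation [3].

Section 2 proves the inequalities for monotone mappings. Section 3 states the algorithm and proves global convergence. Section 4 treats the subproblem and the local rate. Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminaries

Write $J(x)=\nabla F(x)$ and $S(x)=\frac12(J(x)+J(x)^\top)\succeq0$. Define the seminorm $\|b\|_x=\langle S(x)b,b\rangle^{1/2}$, and put

$$g(x,y)=\langle F(y)-F(x),y-x\rangle=\int_0^1\|y-x\|^2_{x+t(y-x)}\,dt. \tag{6}$$

Since $N_\Omega$ is monotone,

$$\langle w'-w,y-x\rangle\ge g(x,y),\qquad \forall w\in T(x),\ w'\in T(y). \tag{7}$$

The operator $T$ is maximal monotone. Hence its graph is closed, and $(I+cT)^{-1}$ is everywhere defined and nonexpansive for $c>0$ [13].

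We write $X\lesssim Y$ or $X=O(Y)$ for an inequality with an absolute constant. Such constants never depend on $n$, $F$ or $\Omega$.

**LEMMA 2.1.** *For all $x,y,b\in R^n$,*

$$\langle F(y)-F(x)+J(x)^\top(y-x),b\rangle\le g(x,y)+\|b\|_x^2+\frac L2\|b\|^2\big(\|y-x\|+\|b\|\big). \tag{8}$$

*Proof.* Write $F(x+b)=F(x)+J(x)b+r$, where $\|r\|\le L\|b\|^2/2$. Expand the inequality $\langle F(y)-F(x+b),y-x-b\rangle\ge0$. □

Now let $0<\mu\le1/2$ and suppose that $L\le\mu^2$. Section 3 reduces to this case by scaling. Define a pair of dual norms by

$$|b|_x=\langle (S(x)+\mu I)b,b\rangle^{1/2},\qquad |p|_x^*=\langle (S(x)+\mu I)^{-1}p,p\rangle^{1/2}.$$

They satisfy

$$|p|^*_x\le\mu^{-1/2}\|p\|,\qquad |S(x)b|_x^*\le\|b\|_x,\qquad |b|_x\le|S(x)b|_x^*+\|b\|. \tag{9}$$

The last inequality follows from $|b|_x=|(S(x)+\mu I)b|_x^*$.

If $\|x-y\|\lesssim1$, then $\|S(x)-S(y)\|\lesssim\mu^2$. The norms at $x$ and $y$ are then equivalent, with constants independent of $\mu$. We omit the subscript when all points involved are within a bounded distance of each other.

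**LEMMA 2.2.** *Let $L\le\mu^2$, $d=y-x$ and $\Delta F=F(y)-F(x)$. If $\|d\|\lesssim1$ and $g=g(x,y)\lesssim1$, then*

$$|J(z)^\top d+\Delta F|^*\lesssim\sqrt g,\qquad \forall z\in[x,y], \tag{10}$$

$$\int_0^1\big(|J(x+td)d-\Delta F|^*\big)^2dt\lesssim g. \tag{11}$$

*The constants do not depend on $\mu$.*

*Proof.* Let $p=J(x)^\top d+\Delta F$ and $g<g'\le g+1$. Choose $b$ with $|b|_x^2=g'$ and $\langle p,b\rangle=\sqrt{g'}\,|p|_x^*$. Then $\|b\|^2\le g'/\mu$ and $L\mu^{-3/2}\le1$, so (8) gives $|p|_x^*\lesssim\sqrt{g'}$. Letting $g'\downarrow g$ proves (10) for $z=x$. Exchanging $x$ and $y$ proves it for $z=y$.

Next let $z=x+td$ with $t\le1/2$. By (6), $g(z,y)\le g$. Apply the endpoint cases to both ends of $[z,y]$ and subtract. This gives $|(J(z)-J(y))^\top d|^*\lesssim\sqrt g$, and (10) follows. The case $t\ge1/2$ is symmetric.

Finally,

$$J(z)d-\Delta F=2S(z)d-\big(J(z)^\top d+\Delta F\big).$$

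Thus (11) follows from (6), (9) and (10). □

Paramonotonicity requires that $g(x,y)=0$ imply $F(y)=F(x)$. By the last identity, $g(x,y)=0$ always implies $F(y)=F(x)+J(x)(y-x)$. This is the form of the property that a Newton method needs.

## 3. The algorithm and its convergence

**Algorithm: randomized regularized Newton algorithm.**

**S0.** Choose $H>0$, $x^0\in\Omega$ and $w^0\in T(x^0)$, for instance $w^0=F(x^0)$. Let $t_0,t_1,\dots$ be independent and uniform on $[1/2,1]$. Set $k:=0$.

**S1.** If $w^k=0$, stop. Otherwise put $c_k=t_k(H\|w^k\|)^{-1/2}$, and let $x^{k+1}$ solve

$$0\in c_kT_k(x)+x-x^k,\qquad T_k(x)=F(x^k)+J(x^k)(x-x^k)+N_\Omega(x). \tag{12}$$

**S2.** Put

$$v^k=\frac{x^{k+1}-x^k}{c_k},\qquad e^k=F(x^{k+1})-F(x^k)-J(x^k)(x^{k+1}-x^k),\qquad w^{k+1}=e^k-v^k.$$

Set $k:=k+1$ and return to S1.

Step S2 only evaluates the new residual. If the algorithm stops, we continue $x^k$ and $w^k$ as constant sequences.

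We write $\sigma=L/H$, $J_k=J(x^k)$ and $S_k=S(x^k)$. The symbol $E_k$ denotes conditional expectation given $t_0,\dots,t_{k-1}$.

**LEMMA 3.1.** *The algorithm is well defined, $w^{k+1}\in T(x^{k+1})$, and*

$$\|v^k\|\le\|w^k\|,\qquad \|e^k\|\le\tfrac\sigma2\|v^k\|.$$

*Proof.* The operator $T_k$ is maximal monotone, so (12) has a unique solution. We have $-v^k\in T_k(x^{k+1})$, which gives $w^{k+1}\in T(x^{k+1})$. Since $w^k\in T_k(x^k)$, monotonicity gives $\langle -v^k-w^k,v^k\rangle\ge0$, and hence the first inequality. The second follows from $\|e^k\|\le Lc_k^2\|v^k\|^2/2$. □

We first study the iteration while the residual stays within a factor of two of some level $\varepsilon$. Let $\ell=\sqrt{\varepsilon/H}$. Replacing $F(x)$ by $F(\ell x)/\varepsilon$ and $\Omega$ by $\Omega/\ell$ transforms the algorithm into the same algorithm with $H=1$ and $L=\sigma$.

**In Lemmas 3.2–3.7 we assume $H=1$ and $L=\sigma\le\mu^2$.** The constants in Lemmas 3.2 and 3.3 do not depend on $\mu$. In Lemma 3.3 we fix $\mu$ as a small absolute constant. After that, $\sigma$ is assumed to lie below a sufficiently small absolute constant.

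Call a bounded stopping time $N$ *admissible* if $1/2<\|w^k\|<2$ for all $k<N$. Here the event $\{k<N\}$ is determined by $t_0,\dots,t_{k-1}$. For $k<N$,

$$\tfrac13\le c_k\le\tfrac32,\qquad \|v^k\|\le2,\qquad \|e^k\|\le\sigma,\qquad \|w^{k+1}\|\le3. \tag{13}$$

Let $f^k=(F(x^{k+1})-F(x^k))/c_k$. Define the linearization errors at the two ends of the step by

$$P_k=f^k-J_kv^k=e^k/c_k,\qquad Q_k=J_{k+1}v^k-f^k.$$

Both have Euclidean norm at most $3\sigma$. Put

$$\kappa_k=|P_k|^*_{x^k}+|Q_k|^*_{x^k},\qquad \mathcal K=\sum_{k<N}\kappa_k^2 .$$

The auxiliary sequence, which is used only in the analysis, starts from $z^0=x^0$ and $\omega^0=w^0$. It is defined by

$$z^{k+1}+c_k\omega^{k+1}=z^k+\mu\xi^k,\qquad \omega^{k+1}\in T(z^{k+1}),\qquad \xi^k=x^k-z^k. \tag{14}$$

Write $d^k=(z^{k+1}-z^k)/c_k$ and $\Delta\omega^k=\omega^{k+1}-\omega^k$, and put

$$q_k=\langle\Delta\omega^k,d^k\rangle+\|\Delta\omega^k\|^2+\mu^2\|\xi^k\|^2 .$$

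All three terms are nonnegative.

**LEMMA 3.2.** *For every admissible $N$:*

1. *$\|\xi^k\|+\|w^k-\omega^k\|\lesssim\mu$ for $k\le N$;*
2. *$\mu\sum_{k\le N}\|\xi^k\|^2\lesssim\mathcal K$;*
3. *$\|\omega^N\|^2+\frac12\sum_{k<N}q_k\le\|w^0\|^2+O(\mu\mathcal K)$.*

*Proof.* We have $x^{k+1}+c_kw^{k+1}=x^k+c_ke^k$. Subtracting (14) gives

$$\xi^{k+1}+c_k(w^{k+1}-\omega^{k+1})=(1-\mu)\xi^k+c_ke^k. \tag{15}$$

By monotonicity, $\|\xi^{k+1}\|\le(1-\mu)\|\xi^k\|+3\sigma/2$. Hence $\|\xi^k\|\le3\mu/2$, and (15) completes the first assertion.

By (2), (6) and (7),

$$\langle w^k-\omega^k,\xi^k\rangle\ge\|\xi^k\|_{x^k}^2-\tfrac\sigma2\|\xi^k\|^3 .$$

Take the inner product of (15) with $\xi^{k+1}$ and sum over $k<N$. Since $\sum\langle\xi^k,\xi^{k+1}\rangle\le\sum\|\xi^k\|^2$, we obtain

$$\tfrac13\sum_{k\le N}|\xi^k|_{x^k}^2\le\sum_{k<N}c_k\langle e^k,\xi^{k+1}\rangle\lesssim\sum_{k<N}\kappa_k|\xi^{k+1}|_{x^{k+1}} .$$

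The Cauchy–Schwarz inequality gives the second assertion.

Finally, $d^k=\mu\xi^k/c_k-\omega^{k+1}$. Therefore

$$\|\omega^{k+1}\|^2-\|\omega^k\|^2+\|\Delta\omega^k\|^2+2\langle\Delta\omega^k,d^k\rangle=\frac{2\mu}{c_k}\langle\Delta\omega^k,\xi^k\rangle\le\tfrac12\|\Delta\omega^k\|^2+18\mu^2\|\xi^k\|^2 .$$

Sum this and apply the second assertion. □

The factor $\mu$ in the third assertion is what allows the next estimate to close.

**LEMMA 3.3.** *If $\mu$ is a sufficiently small absolute constant, then $E\mathcal K\lesssim1$ for every admissible $N$. If also $\|w^0\|=1$, then $\Pr(\|w^N\|\ge2)\le1/10$.*

*Proof.* For $k<N$ and $0\le t\le3$, let $p(t)=z^k-t\omega^k$ and $\Phi(t)=J(p(t))\omega^k$. Define

$$V_k=\int_0^3\!\!\int_0^3\big(|\Phi(t)-\Phi(t')|^*_{x^k}\big)^2dt\,dt',\qquad W_k=\int_0^3\big(|\Phi(t)-\Phi(c_k)|^*_{x^k}\big)^2dt .$$

The function $\Phi$ and the norm are determined by $t_0,\dots,t_{k-1}$. The conditional density of $c_k$ is at most $3$. Hence

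$$E_kW_k\le3V_k. \tag{16}$$

By (2) and (9), each of $V_k$, $W_k$ and $\kappa_k^2$ is $O(\sigma^2/\mu)=O(1)$.

We next bound $V_k$ on each realization with $k+10\le N$. Put

$$\bar q_k=\sum_{i=k}^{k+9}q_i,\qquad \Lambda=\sum_{i=k}^{k+9}c_i\in[3,15],\qquad \bar d=\frac{z^{k+10}-z^k}{\Lambda}.$$

Note that $\bar q_k\lesssim1$. The vectors $d^k,\dots,d^{k+9}$, and hence their weighted average $\bar d$, all equal $-\omega^k+O(\sqrt{\bar q_k})$. By (7),

$$g(z^k,z^{k+10})\le\Lambda\sum_{i=k}^{k+9}\Big(\langle\Delta\omega^i,d^i\rangle+\langle\Delta\omega^i,\bar d-d^i\rangle\Big)\lesssim\bar q_k .$$

By (2),

$$\Phi(t)-\Phi(t')=-\big(J(z^k+t\bar d)-J(z^k+t'\bar d)\big)\bar d+O(\sigma\sqrt{\bar q_k}).$$

Only differences of Jacobians occur here, so no bound on $J$ itself is needed. Applying (11) to the chord $[z^k,z^{k+10}]$ gives

$$V_k\lesssim\bar q_k. \tag{17}$$

Still assuming $k+10\le N$, put $\eta_k=\sqrt{\bar q_k}+\|\xi^k\|+\|\xi^{k+1}\|+\|\xi^{k+2}\|$. Since $v^i=d^i+(\xi^{i+1}-\xi^i)/c_i$, both $v^k$ and $v^{k+1}$ equal $-\omega^k+O(\eta_k)$. Also $x^k=p(0)+O(\eta_k)$ and $x^{k+1}=p(c_k)+O(\eta_k)$. Writing $f^k$ and $f^{k+1}$ as integrals of the Jacobian, we obtain

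$$Q_k=\frac1{c_k}\int_0^{c_k}\big(\Phi(t)-\Phi(c_k)\big)dt+O(\sigma\eta_k),$$

$$P_{k+1}=\frac1{c_{k+1}}\int_0^{c_{k+1}}\big(\Phi(c_k)-\Phi(c_k+t)\big)dt+O(\sigma\eta_k).$$

Since $c_k+c_{k+1}\le3$, it follows that

$$\big(|Q_k|^*+|P_{k+1}|^*\big)^2\lesssim W_k+\sigma^2\eta_k^2/\mu .$$

The term $P_0$ and the last ten indices contribute $O(1)$ to all the sums. Combining the last inequality with (16), (17) and Lemma 3.2 gives

$$E\mathcal K\lesssim1+E\sum_{k<N}q_k+\frac{\sigma^2}{\mu}E\sum_{k\le N}\|\xi^k\|^2\lesssim1+\Big(\mu+\frac{\sigma^2}{\mu^2}\Big)E\mathcal K .$$

Here $E\mathcal K$ is finite because $N$ is bounded, and $\sigma^2/\mu^2\le\mu^2$. Thus $E\mathcal K\lesssim1$ for small $\mu$.

Suppose that $\|w^0\|=1$ and $\|w^N\|\ge2$. For small $\mu$, Lemma 3.2 gives $\|\omega^N\|\ge3/2$, and then $\mu\mathcal K\gtrsim1$. By Markov's inequality this has probability $O(\mu)$. □

From now on $\mu$ is fixed, so $\|b\|\lesssim|b|$. Lemma 3.3 shows that the residual is unlikely to grow. It remains to show that the iterates do not drift away from the solutions.

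Put $g_k=\langle w^{k+1}-w^k,v^k\rangle\ge0$. For $1\le k<N$ put

$$a^k=v^k-v^{k-1},\qquad \delta_k^2=g_{k-1}+g_k+\kappa_{k-1}^2+\kappa_k^2+|a^k|^2_{x^k}.$$

**LEMMA 3.4.** *For $k<N$ and $j\in\{k,k+1\}$,*

$$|J_j^\top v^k+f^k|^*\lesssim\sqrt{g_k},\qquad |S_jv^k|^*\lesssim\sqrt{g_k}+\kappa_k. \tag{18}$$

*Moreover, $\delta_k\lesssim1$ and $E\sum_{1\le k<N}\delta_k^2\lesssim1$.*

*Proof.* We have $g(x^k,x^{k+1})\le c_kg_k\lesssim1$, so (10) gives the first bound in (18). The second follows from

$$2S_kv^k=(J_k^\top v^k+f^k)-P_k,\qquad 2S_{k+1}v^k=(J_{k+1}^\top v^k+f^k)+Q_k .$$

By (9) and (18),

$$|a^k|^2\lesssim g_{k-1}+g_k+\kappa_{k-1}^2+\kappa_k^2+\|a^k\|^2 .$$

In particular $\delta_k\lesssim1$.

Let $U_k=\langle e^k,v^k\rangle-\frac12\|v^k\|^2$, which is $O(1)$. Substituting $w^{k+1}=e^k-v^k$ and $w^k=e^{k-1}-v^{k-1}$ into $g_k$ gives

$$U_k-U_{k-1}=g_k+\tfrac12\|a^k\|^2+\langle e^{k-1},a^k\rangle. \tag{19}$$

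Summation yields $\sum\delta_k^2\lesssim1+\mathcal K+\sum\kappa_{k-1}\delta_k$. Hence $\sum\delta_k^2\lesssim1+\mathcal K$, and Lemma 3.3 applies. □

Next fix $t_0,\dots,t_{k-1}$, with $1\le k<N$. Regard the quantities produced at step $k$ as functions of $c=c_k$, and let a prime denote $d/dc$. Write $X(c)=x^{k+1}$ and $v(c)=v^k$. Then

$$X(\tilde c)=(I+cT_k)^{-1}\big(x^k+(\tilde c-c)v(\tilde c)\big),$$

so $X$ is $2$-Lipschitz. Thus $v^k$, $e^k$, $P_k$, $U_k$ and $w^{k+1}$ are Lipschitz in $c$, with absolute constants.

Put $b^k=X'-v=cv'$, which is defined almost everywhere and satisfies $\|b^k\|\le4$. Since $(e^k)'=(J_{k+1}-J_k)X'$, we have

$$cP_k'=(e^k)'-P_k=Q_k+(J_{k+1}-J_k)b^k. \tag{20}$$

For $0<h\le1/4$ define the cutoff

$$\chi_k=\min\big\{1,\ h^{-1}\operatorname{dist}(t_k,\{1/2,1\})\big\}.$$

It vanishes at both ends of the range of $c_k$, and $|\chi_k'|\lesssim1/h$. Also $E_k(1-\chi_k)\lesssim h$.

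**LEMMA 3.5.** *For $1\le k<N$, $E_k(\chi_k|b^k|^2)\lesssim h^{-1}E_k\delta_k^2$.*

*Proof.* Apply (7) to two values of $c$ and pass to the limit. This gives $\|X'\|_X^2\le\langle(w^{k+1})',X'\rangle$ almost everywhere. Using $w^{k+1}=e^k-v$ and $X'=v+b^k$, we compute

$$\langle(w^{k+1})',X'\rangle=U_k'+\langle(e^k)'-P_k,b^k\rangle-\|b^k\|^2/c .$$

By (20) and $\|J_{k+1}-J_k\|\le3\sigma$, it follows that

$$\|X'\|_X^2+\tfrac12\|b^k\|^2\le U_k'+\langle Q_k,b^k\rangle .$$

By (9) and (18), $|b^k|\lesssim\|X'\|_X+\delta_k+\|b^k\|$. Also $\langle Q_k,b^k\rangle\lesssim\delta_k|b^k|$. Hence there are absolute constants $C_1,C_2$ with

$$|b^k|^2\le C_1(U_k-U_{k-1})'+C_2\delta_k^2 .$$

Here $U_{k-1}$ does not depend on $c$, and $|U_k-U_{k-1}|\lesssim\delta_k^2$ by (19). Multiply by $\chi_k$ and integrate by parts. □

The next lemma replaces the Fejér monotonicity of the hybrid methods. Fix $x^*\in\Omega^*$, and put $R_k=\|x^k-x^*\|$ and $\gamma=1/100$.

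**LEMMA 3.6.** *There is an absolute constant $B_*$ with the following property. If $B\ge B_*$, $N$ is admissible, and $R_k\le B$ for all $k<N$, then*

$$E\max_{m\le N}\big(R_m^2-R_0^2+\gamma m\big)\lesssim B^{2-1/20}.$$

*Proof.* We may assume $N\ge1$. Put

$$u^k=\frac{x^k-x^*}{B},\qquad \varphi_k=g(x^k,x^*),\qquad Z=N+\sum_{j=1}^N\varphi_j,\qquad h=B^{-1/10}.$$

Unless indicated otherwise, sums over $k$ run over $1\le k<N$.

By (7), $\langle w^{k+1},x^{k+1}-x^*\rangle\ge\varphi_{k+1}$. Since $v^k=e^k-w^{k+1}$, for $0\le k<N$ we obtain

$$R_{k+1}^2\le R_k^2-c_k^2\|v^k\|^2-\tfrac23\varphi_{k+1}+2Bc_k^2\langle P_k,u^k\rangle+O(\sigma). \tag{21}$$

If $k+1<N$, then $\|v^k\|\ge1/3$, and so $c_k^2\|v^k\|^2\ge1/81$. Define

$$\alpha_k=|\langle P_k+Q_{k-1},u^k\rangle|,\qquad Y_k=\frac{\chi_k\,t_{k+1}^2\,\langle Q_k,u^k\rangle}{\max\{\|w^{k+1}\|,1/2\}} .$$

For $k\ge1$ and $k+1<N$ we have $c_{k+1}^2=t_{k+1}^2/\|w^{k+1}\|$ and $B\langle Q_k,u^{k+1}-u^k\rangle=O(\sigma)$. Therefore

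$$Bc_{k+1}^2\langle P_{k+1},u^{k+1}\rangle=-BY_k+O\big(B\alpha_{k+1}+B(1-\chi_k)|\langle Q_k,u^k\rangle|+\sigma\big).$$

Insert this in (21) and sum. The $O(\sigma)$ terms are absorbed because $\sigma$ is small. The first two steps and the last one contribute $O(B)$. Thus, for all $m\le N$,

$$R_m^2-R_0^2+\gamma m+\gamma\sum_{j=1}^m\varphi_j\lesssim B+M_1+M_2+M_3, \tag{22}$$

where

$$M_1=B\sum\alpha_k,\qquad M_2=B\sum(1-\chi_k)|\langle Q_k,u^k\rangle|,\qquad M_3=B\max_{m\le N}\Big|\sum_{1\le k<m}Y_k\Big| .$$

We shall use a bound on $\nu_k=\|u^k\|_{x^k}^2$. For $0<r\le1$, restrict the integral (6) for $\varphi_k$ to $[0,r/B]$ and apply (2). This gives $\varphi_k\ge rB\nu_k-r^2B$, that is,

$$\nu_k\le\frac{\varphi_k}{rB}+r. \tag{23}$$

*Estimate of $M_1$.* Let $y=x^k+\theta u^k$, with $0<|\theta|\le1$, and let $D=F(y)-F(x^k)$. Expanding

$$0\le\frac{g(x^{k-1},y)}{c_{k-1}}+\frac{g(y,x^{k+1})}{c_k}$$

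gives

$$0\le g_{k-1}+g_k+\theta\langle f^{k-1}-f^k,u^k\rangle-\langle D,a^k\rangle+\theta\Big(\frac1{c_{k-1}}+\frac1{c_k}\Big)\langle D,u^k\rangle .$$

Here $D=\theta J_ku^k+O(\sigma\theta^2)$ and $f^k-f^{k-1}=P_k+Q_{k-1}+J_ka^k$. The terms linear in $\theta$ therefore add up to $-\theta\langle P_k+Q_{k-1}+2S_ka^k,u^k\rangle$.

Use both signs of $\theta$, together with $|\langle S_ka^k,u^k\rangle|\le\delta_k\sqrt{\nu_k}$ and Young's inequality. We get

$$\alpha_k\lesssim\frac{\delta_k^2}{\theta}+\theta\nu_k+\theta^2,\qquad 0<\theta\le1 .$$

Take $\theta=B^{-4/5}$, and take $r=\sqrt\theta$ in (23). Then

$$B\alpha_k\lesssim B^{9/5}\delta_k^2+B^{-2/5}\varphi_k+B^{-1/5}.$$

By Lemma 3.4,

$$EM_1\lesssim B^{-1/5}(B^2+EZ). \tag{24}$$

*Estimate of $M_2$.* By (23) with $r=1$,

$$|\langle Q_k,u^k\rangle|\lesssim\delta_k(1+\varphi_k/B)^{1/2}. \tag{25}$$

The $k$th term of $M_2$ is therefore at most a constant times

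$$B^2\sqrt h\,\delta_k^2+h^{-1/2}(1-\chi_k)(1+\varphi_k).$$

The number $\varphi_k$ is determined before $t_k$ is drawn. Hence

$$EM_2\lesssim\sqrt h\,(B^2+EZ). \tag{26}$$

*Estimate of $M_3$.* We first bound the conditional means. The variable $t_{k+1}$ is independent of the other factors in $Y_k$. By (20),

$$\langle Q_k,u^k\rangle=c\,\frac{d}{dc}\langle P_k+Q_{k-1},u^k\rangle-\langle(J_{k+1}-J_k)b^k,u^k\rangle ,$$

because $Q_{k-1}$ and $u^k$ do not depend on $c$.

The weight $c\chi_k/\max\{\|w^{k+1}\|,1/2\}$ vanishes at both endpoints and is $O(1/h)$-Lipschitz in $c$. Integration by parts gives

$$|E_kY_k|\lesssim h^{-1}E_k\alpha_k+E_k\big(\chi_k|\langle(J_{k+1}-J_k)b^k,u^k\rangle|\big). \tag{27}$$

For $j\in\{k,k+1\}$, apply (8) with $x=x^j$, $y=x^*$ and $b=\pm\sqrt B\,b^k$. Since $R_j\le B+3$ and $\|b^k\|\le4$, the result is

$$|\langle F(x^j)-F(x^*)+J_j^\top(x^j-x^*),b^k\rangle|\lesssim B^{-1/2}\varphi_j+B^{3/2}|b^k|^2 .$$

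The difference of the vectors on the left for $j=k+1$ and $j=k$ is

$$c_k(f^k+J_{k+1}^\top v^k)+B(J_{k+1}-J_k)^\top u^k .$$

So (18) yields

$$B|\langle(J_{k+1}-J_k)b^k,u^k\rangle|\lesssim B^{-1/2}(\varphi_k+\varphi_{k+1})+B^{3/2}|b^k|^2+\delta_k^2 .$$

Combining this with (24), (27) and Lemmas 3.4 and 3.5, we obtain

$$B\,E\sum|E_kY_k|\lesssim B^{-1/10}(B^2+EZ). \tag{28}$$

For the fluctuations, set $Y_k=0$ when $k\ge N$. The variable $Y_k$ depends only on $t_0,\dots,t_{k+1}$. Hence $Y_k-E_kY_k$ is a martingale difference sequence along the even indices, and also along the odd ones.

By (25) and $\delta_k\lesssim1$, we have $Y_k^2\lesssim\delta_k^2+\varphi_k/B$. Doob's $L^2$ inequality bounds the contribution of the two martingales to $EM_3$ by a constant times

$$B(1+EZ/B)^{1/2}\lesssim B^{-1/2}(B^2+EZ). \tag{29}$$

By (24), (26), (28) and (29), the right side of (22) has expectation $O\big(B^{-1/20}(B^2+EZ)\big)$. Taking $m=N$ in (22) gives

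$$\gamma EZ\le B^2+O\big(B^{-1/20}(B^2+EZ)\big).$$

Since $N$ is bounded, $EZ$ is finite. So $EZ\lesssim B^2$ once $B_*$ is large enough. Taking the maximum over $m$ in (22) finishes the proof. □

**LEMMA 3.7.** *Let $\|w^0\|=1$, and let $N^*$ be the first index with $\|w^k\|\notin(1/2,2)$. Then $N^*<\infty$ almost surely, $E\|w^{N^*}\|\le4/5$, and*

$$E\max_{m\le N^*}\big(R_m^2-R_0^2+\gamma m\big)\lesssim(1+R_0)^{2-1/20}.$$

*Proof.* By truncation and monotone convergence, Lemma 3.6 also holds for unbounded stopping times, and it shows that they are almost surely finite.

Put $B_i=2^i(B'+2R_0)$, where $B'\ge B_*$ is a large absolute constant. Let $\tau_0=0$. Let $\tau_{i+1}$ be the smaller of $N^*$ and the first index $k>\tau_i$ with $R_k>B_i$.

If $\tau_i<N^*$, then $R_{\tau_i}\le3B_i/4$, because each step has length at most $3$. Restart the analysis at $\tau_i$. By Lemma 3.6, the quantity

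$$A_i=\max_{\tau_i\le m\le\tau_{i+1}}\big(R_m^2-R_{\tau_i}^2+\gamma(m-\tau_i)\big)$$

has conditional expectation $O(B_i^{2-1/20})$.

The event $\tau_{i+1}<N^*$ forces $A_i\ge7B_i^2/16$. Its conditional probability is therefore at most $1/8$ if $B'$ is large. Thus $\Pr(\tau_i<N^*)\le8^{-i}$, and $N^*$ is almost surely finite. The maximum in the lemma is at most $\sum_iA_i$, whose expectation is $O\big(\sum_i8^{-i}4^iB_0^{2-1/20}\big)$.

Apply Lemma 3.3 to $\min\{N^*,m\}$ and let $m\to\infty$. This gives $\Pr(\|w^{N^*}\|\ge2)\le1/10$. Since $\|w^{N^*}\|\le3$, we conclude that $E\|w^{N^*}\|\le1/2+3/10$. □

We can now remove the normalization and prove the main result.

**THEOREM 3.8.** *There are absolute constants $C_0$ and $C$ with the following property. Let $F$ be monotone on $R^n$ and satisfy (2), let $\Omega$ be closed and convex, and let $\Omega^*\ne\emptyset$. If $H>0$ and $H\ge C_0L$, then for every $x^0\in\Omega$ and $w^0\in T(x^0)$:*

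1. *the sequence $\{x^k\}$ converges almost surely to a point of $\Omega^*$;*
2. *$E\sum_{k\ge0}\|w^k\|\le C\big(\|w^0\|+H\operatorname{dist}(x^0,\Omega^*)^2\big)$;*
3. *the last-iterate bound (5) holds for every $k\ge0$.*

*Proof.* Choose $C_0$ so that $\sigma=L/H$ is as small as the lemmas require.

Divide the iteration into stages. Put $k_0=0$ and $\varepsilon_j=\|w^{k_j}\|$, and let $k_{j+1}$ be the first index after $k_j$ with $\|w^k\|\notin(\varepsilon_j/2,2\varepsilon_j)$. If $\varepsilon_j=0$, put $k_{j+1}=k_j+1$. Let $\ell_j=\sqrt{\varepsilon_j/H}$.

Lemma 3.7 applies to each stage with $\varepsilon_j>0$, after scaling and conditioning on the past. It gives $E\varepsilon_j\le(4/5)^j\varepsilon_0$, and hence

$$E\sup_{k\ge0}\|w^k\|\le2\sum_jE\varepsilon_j\le10\|w^0\|. \tag{30}$$

Fix $x^*\in\Omega^*$ and define

$$I_j=\max_{k_j\le m\le k_{j+1}}\big(R_m^2-R_{k_j}^2+\gamma\ell_j^2(m-k_j)\big)\ge0 .$$

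By Lemma 3.7 and Hölder's inequality,

$$EI_j\lesssim E\big(\ell_j^{1/20}(\ell_j+R_{k_j})^{39/20}\big)\lesssim(E\ell_j^2)^{1/40}\big(E\ell_j^2+ER_{k_j}^2\big)^{39/40}.$$

Put $G_j=\ell_0^2+R_0^2+\sum_{i<j}EI_i$. Then $ER_{k_j}^2\le G_j$ and $E\ell_j^2\le(4/5)^jG_j$. So $EI_j\lesssim(4/5)^{j/40}G_j$, and the sequence $G_j$ is bounded by a constant times $G_0$. That is,

$$E\sum_jI_j\lesssim\ell_0^2+R_0^2. \tag{31}$$

Taking $m=k_{j+1}$ in the definition of $I_j$ and summing gives

$$\gamma\sum_j\ell_j^2(k_{j+1}-k_j)\le R_0^2+\sum_jI_j .$$

During stage $j$ we have $\|w^k\|\le2H\ell_j^2$. Choosing $x^*$ nearest to $x^0$ and using (31) proves the second assertion.

Now restart (30) at an index $j\le k$. This gives $E\sup_{i\ge k}\|w^i\|\le10E\|w^j\|$. Averaging over $j=0,\dots,k$ proves the third assertion, after enlarging $C$.

It remains to prove the first. The stages do not depend on $x^*$. Almost surely, $w^k\to0$, and $\sum_jI_j<\infty$ for every $x^*$ in a fixed countable dense subset of $\Omega^*$. For each such $x^*$,

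$$\sup_{m\ge k_j}\|x^m-x^*\|^2\le\|x^{k_j}-x^*\|^2+\sum_{i\ge j}I_i .$$

In particular $\{x^k\}$ is bounded. Let $\bar x$ be a cluster point of $\{x^{k_j}\}$. The graph of $T$ is closed, so $\bar x\in\Omega^*$. The last inequality gives

$$\limsup_m\|x^m-x^*\|\le\|\bar x-x^*\| .$$

Letting $x^*\to\bar x$ within the dense subset shows that $x^m\to\bar x$. □

The proof uses only the maximal monotonicity of $N_\Omega$. The theorem therefore also holds with any maximal monotone operator in its place.

## 4. The Newton subproblem and local convergence

When $\Omega=R^n$, we have $w^k=F(x^k)$, and the whole algorithm is

$$x^{k+1}=x^k-\Big(\nabla F(x^k)+t_k^{-1}\sqrt{H\|F(x^k)\|}\,I\Big)^{-1}F(x^k). \tag{32}$$

Each iteration needs one value of $F$, one Jacobian and one linear system. This includes unconstrained convex–concave saddle point problems with a Lipschitz Hessian, for which $F=(\nabla_uf,-\nabla_vf)$.

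When $\Omega=R^n_+$, the subproblem (12) is a strongly monotone linear complementarity problem. For any $\Omega$, the nonexpansiveness of the projection $\Pi_\Omega$ gives

$$\|x^k-\Pi_\Omega(x^k-F(x^k))\|\le\|w^k\| .$$

So (5) also bounds the natural residual.

Randomization does not harm the usual fast local convergence of regularized Newton methods. The argument is standard.

**PROPOSITION 4.1.** *Under the hypotheses of Theorem 3.8, consider a realization with $x^k\to\bar x$ and $w^k\to0$. Suppose there is a number $\beta$ such that $\operatorname{dist}(x,\Omega^*)\le\beta\|w\|$ whenever $w\in T(x)$ and $(x,w)$ is sufficiently close to $(\bar x,0)$. Then there is a number $C'$, depending only on $\beta$ and $H$, such that $\|w^{k+1}\|\le C'\|w^k\|^{3/2}$ for all large $k$.*

*Proof.* Let $\tilde x$ be the solution nearest to $x^k$, and let $r=\|x^k-\tilde x\|$. For large $k$ we have $r\le\beta\|w^k\|$. The vector

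$$p=F(x^k)+J_k(\tilde x-x^k)-F(\tilde x)$$

belongs to $T_k(\tilde x)$ and has norm at most $Lr^2/2$.

Since $(I+c_kT_k)^{-1}$ is nonexpansive, $\|x^{k+1}-\tilde x\|\le r+c_kLr^2/2$. Therefore

$$\|v^k\|\le4r\sqrt{H\|w^k\|}+Lr^2/2 .$$

Finally, $\|w^{k+1}\|\le(1+\sigma/2)\|v^k\|$ by Lemma 3.1. □

## 5. Two examples

The first example shows that the order $1/k$ in (5) cannot be improved for this algorithm.

**EXAMPLE 5.1.** Fix $k\ge1$. Let $F(x)=(H/k)(x_2,-x_1)$ on $R^2$, and let $\|x^0\|=1$. Then

$$\|x^{i+1}\|=\|x^i\|\big(1+c_i^2H^2/k^2\big)^{-1/2}\ge\|x^i\|-\frac1{2k}.$$

So $\|F(x^k)\|\ge H/(2k)$ on every realization, while the numerator in (5) is at most $2H$.

The second example explains why we randomize.

**EXAMPLE 5.2.** *Given $H>0$, $t\in[1/2,1]$ and $L>0$, there is a monotone mapping on $R^2$ that satisfies (2) and vanishes at $0$, and for which (32) with $t_k\equiv t$ has a periodic orbit on the unit circle.*

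Multiplying $F$ by $H/t^2$ reduces the claim to the case $H=t=1$ with an arbitrarily small $L$. For a large integer $m$, put

$$\ell=2\pi/m,\qquad \eta_1=\ell^{1.9},\qquad \eta_2=\ell^{1.5},\qquad K=\ell^{1.6}.$$

Let $\varrho$ be a smooth even probability density with compact support, positive on $[-2,2]$. Let $p_0$ be the even $\ell$-periodic function with minimum $1$ and

$$p_0''(\theta)=\sum_{j\in Z}\frac{\ell}{\eta_1}\,\varrho\Big(\frac{\theta-j\ell}{\eta_1}\Big)-1 .$$

Then $p_0=1+O(\ell^2)$ and $p_0'=O(\ell)$. In polar coordinates put $p=rp_0(\theta)$. Its Hessian is $r^{-1}(p_0+p_0'')e_\theta e_\theta^\top\succeq0$, where $e_\theta$ is the unit angular vector.

Let $\Psi$ be smooth and convex, zero on $(-\infty,-1]$ and affine on $[1,\infty)$, with $\Psi''(0)>0$. Define

$$\psi=K\eta_2^2\,\Psi\big((p-1)/\eta_2\big).$$

This function is convex and vanishes for $r\le1/2$. Its third derivatives are

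$$O\big(K/\eta_2+K\ell/\eta_1+K\eta_2\ell/\eta_1^2\big)=O(\ell^{0.1}).$$

Consider the disc of radius $\eta_1$ about $\hat x=(1,0)$. There $p-1=o(\eta_2)$, $\nabla p=e_1+O(\ell)$ and $e_\theta=e_2+O(\ell)$. Hence, on this disc,

$$\langle\nabla^2\psi\,b,b\rangle\gtrsim\ell^{1.6}b_1^2+\ell^{2.2}b_2^2. \tag{33}$$

Take a smooth function $\zeta$ supported in the unit disc, with $\zeta(0)=0$ and $\nabla\zeta(0)=e_2$. Let $\Xi$ be the sum of the vector field $\eta_1\zeta((x-\hat x)/\eta_1)e_1$ and its rotations by $\ell,\dots,(m-1)\ell$. Set

$$F(x)=a(x_2,-x_1)+\nabla\psi(x)+\kappa\,\Xi(x).$$

Suppose that $\kappa=O(\ell^2)$. On the disc, the last term changes the quadratic form of the Jacobian by $O(\ell^2)(b_1^2+|b_1b_2|)$. For large $m$ this is dominated by (33). By symmetry, $F$ is monotone everywhere. Its Jacobian has Lipschitz constant $O(\ell^{0.1})$, and $F(0)=0$.

At $\hat x$ we have

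$$F(\hat x)=(f_1,-a),\qquad \nabla F(\hat x)=\begin{pmatrix}K_1&a+\kappa\\-a&K_2\end{pmatrix}.$$

Here $f_1=O(\ell^{3.1})$, $K_1=O(\ell^{1.6})$ and $K_2=O(\ell^{2.2})$, and these numbers do not depend on $a$ or $\kappa$.

Put $\lambda=(f_1^2+a^2)^{1/4}$. The iteration maps $\hat x$ to $(\cos\ell,\sin\ell)$ exactly when

$$a\cos\ell=(K_2+\lambda)\sin\ell,\qquad (K_1+\lambda)(\cos\ell-1)+(a+\kappa)\sin\ell=-f_1 .$$

For large $m$, the first equation has a solution $a\in[\ell^2/2,2\ell^2]$ by the intermediate value theorem. The second then gives $\kappa=O(\ell^2)$, as required. Since $F$ commutes with rotation by $\ell$, the orbit has period $m$.

In this example the Jacobian is atypical only on discs of radius $\ell^{1.9}$, while the steps have length about $\ell$. A fixed parameter lands in such a disc at every step. Inequality (16) is the point at which randomization rules this out.

## 6. Conclusions

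For solvable monotone variational inequalities with a Lipschitz Jacobian, the regularized Newton step needs no projection or extragradient correction, provided that its parameter is randomized and $H/L$ is large enough. The iterates converge almost surely from every starting point, and the expected last-iterate residual is $O(1/k)$. Under a local error bound the residual converges with order at least $3/2$.

The constant $C_0$ produced by the proof is large, and we report no numerical experiments. Its best value is unknown. We have treated only the Euclidean proximal term. It remains open whether a similar result holds for the interior Bregman step of [5], which would replace the constrained subproblem by a linear system.
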